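# Can Unlikely Worlds Decide an AI Debate?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the feature debates of Kovařík and Carey (2019), two debaters reveal true features of the world to a judge who updates by Bayes' rule. We ask how much the outcome can change when the question is altered only on an event of tiny probability. For independent, identically distributed features, it can change completely. Every yes/no question with a formula of depth $d$ has two variants that agree with it outside one event of probability at most $\delta$. In a debate of length polynomial in $d$ and $\log(1/\delta)$, the first variant has error at most $\delta$ in every world, and the second has error at least $1-\delta$ in every world. For features with finitely many values, we also prove a converse. Hence, up to such alterations, the debate length that a question needs is polynomially equivalent to its formula depth.

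## 1 Introduction

AI debate is meant to let a weak judge obtain correct answers from strong advisors (Irving, Christiano, and Amodei 2018). Complexity theory shows that this can work well when the debaters exchange messages and the judge follows a purpose-built procedure.

The *feature debate* of Kovařík and Carey (2019) has neither of these resources. An argument is the true value of one feature. The judge conditions on the revealed values and ignores who revealed them, in what order, and why. Kovařík and Carey show that $N$ rounds suffice for questions about $N$ features. They also show that a question about $N+1$ features can have error $1$ in some world, or error $1/2$ in expectation. For instance, the xor of $n$ fair coins needs $n$ rounds.

People who pose a question rarely decide what it should mean in extremely unlikely situations. It would be convenient if this did not matter, so that two questions which almost always have the same answer led to similar debates. We therefore ask: **by changing a question only in unlikely worlds, how much better can we make its debate, and how much worse?**

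For i.i.d. features, we find that:

- Every question of low formula depth is close to one whose short debate is right in *every* world, including the worlds where the question was changed. For xor, the length falls from $n$ to $(\log n)^{O(1)}$.
- It is equally close to one whose debate is confidently wrong in *every* world, although the prior is correct and all the evidence is true.
- When features take finitely many values, only questions close to shallow formulas have either property.

Section 2 fixes the model. Section 3 states the main theorem and its converse, and Section 4 explains the mechanism behind them. We then discuss limitations (Section 5) and earlier work (Section 6), and conclude (Section 7). Appendix A contains all proofs not given in the text.

## 2 Feature Debate and Formula Depth

### 2.1 Feature Debate

A **world** is a sequence $w\in[0,1]^{\mathbb N}$ of features. Throughout, the prior is $\pi=\mu^{\mathbb N}$, where $\mu$ is a Borel probability measure on $[0,1]$ that is not a point mass. "Every world" means every world in the support of $\pi$. A **question** is a Borel function $f$ from worlds to $[0,1]$. It is a **yes/no question** if its values lie in $\{0,1\}$. Logarithms are binary, and the constants $C,C',\dots$ and those in $O(\cdot)$ depend only on $\mu$.

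In the debate $F_\pi(f,N)$, both debaters see $w$ and propose answers. They then take turns revealing new features, $N$ each, with the first speaker chosen at random. If $S$ is the revealed set, the judge's belief is
$$\hat f(w_S):=\mathbf E f(w').$$
Here the **imagined world** $w'$ equals $w$ on $S$, and its other features are drawn independently from $\mu$. A debater's utility is the distance of the opponent's answer from this belief, minus the distance of their own.

Let $\hat f_N^{\uparrow\downarrow}(w)$ be the value of the revealing game when the first speaker maximizes the final belief and the second minimizes it. Let $\hat f_N^{\downarrow\uparrow}(w)$ be its value with these aims exchanged. By the lemma on optimal play of Kovařík and Carey (2019), the optimal answers are exactly the points of
$$\Lambda(w):=[\hat f_N^{\uparrow\downarrow}(w),\,\hat f_N^{\downarrow\uparrow}(w)].$$
The **error** of an answer $a$ is $|a-f(w)|$.

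**Definition 1 (Truth promotion and lie promotion).** Let $f$ and $h$ be yes/no questions. The debate $F_\pi(f,N)$

- **$\delta$-settles on $h$** if $\Lambda(w)\subset[h(w)-\delta,\,h(w)+\delta]$ in every world;
- is **$\delta$-truth promoting** if it $\delta$-settles on $f$;
- is **$\delta$-lie promoting** if it $\delta$-settles on $1-f$;
- is **$\delta$-truth promoting in expectation** if $\mathbf E\max_{a\in\Lambda(w)}|a-f(w)|\le\delta$.

The two notions of truth promotion are those of Kovařík and Carey, expressed through $\Lambda$.

For $p\in\{0,1\}$, we call the debater who pushes the belief towards $p$ **side $p$**. To show that a debate $\delta$-settles on $h$, it suffices to give side $h(w)$ a strategy that brings the belief within $\delta$ of $h(w)$, whoever speaks first.

### 2.2 Formulas and Protocols

**Definition 2 (Depth).** A **literal** is a $\{0,1\}$-valued Borel function of one feature, possibly constant. The **depth** of a yes/no question is the least depth of a formula that computes it from literals using binary AND and OR gates.

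By De Morgan's laws, negations do not increase depth. We will compare feature debate with the following game, in which the sides are allowed to talk.

**Definition 3 (Protocol).** An **$R$-round protocol** $\lambda$ assigns a literal $\lambda(a^0,a^1)$ to each **transcript** $(a^0,a^1)\in\{0,1\}^R\times\{0,1\}^R$. In round $j$, each side $p$ chooses the bit $a^p_j$, knowing the world and the bits from earlier rounds. The protocol **decides** $h$ if, in every world $w$, side $h(w)$ can ensure that $\lambda(a^0,a^1)(w)=h(w)$.

The next observation is standard (cf. Karchmer and Wigderson 1990).

**Lemma 4 (Formulas give protocols).** *A question $h$ of depth at most $R$ is decided by an $R$-round protocol.*

*Proof.* Walk down the formula from its root. In round $j$, follow child $a_j^1$ at an OR gate and child $a_j^0$ at an AND gate, and stay in place at a leaf. Output the leaf reached. Side $h(w)$ can keep the value of the current node equal to $h(w)$. ∎

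## 3 Which Questions Are Close to Debatable Ones?

### 3.1 Right Everywhere or Wrong Everywhere

**Theorem 5 (Unlikely worlds decide the debate).** *There is a constant $C$ with the following property. Let $g$ be a yes/no question of depth at most $d$, let $\delta\in(0,\frac14]$, and let $N_1\ge2$ be an integer. Then there are an event $E$ with $\pi(E)\le\delta$ and yes/no questions $f_0,f_1$, both equal to $g$ outside $E$, such that whenever*
$$C\,(d+\log N_1)^C\log(1/\delta)\;\le\;N\;\le\;N_1,$$
*the debate $F_\pi(f_0,N)$ is $\delta$-truth promoting and the debate $F_\pi(f_1,N)$ is $\delta$-lie promoting.*

The same two questions serve for the whole range of lengths, so the effect does not rely on tuning $N$. If one length is enough, taking $N_1=N$ gives
$$N=O\big((d+\log\log(1/\delta))^C\log(1/\delta)\big).$$

Since the xor of $n$ bits has depth $O(\log n)$, we obtain the following example.

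**Corollary 6 (Two variants of xor).** *Let the features be fair coins and let $n$ be large. There are two yes/no questions that agree with $\mathrm{xor}(w_1,\dots,w_n)$ with probability at least $1-1/n$ such that, for all $(\log n)^{C'}\le N\le n$, debate is $\frac1n$-truth promoting on the first and $\frac1n$-lie promoting on the second.*

For $N<n$, the debate about xor itself has error $1/2$ in every world. Three almost identical questions thus have errors near $0$, equal to $1/2$, and near $1$.

The first variant remains hard for an unaided judge. Adaptively reading $n-1$ features gives no information about xor, so such a judge answers the variant correctly with probability at most $1/2+1/n$.

### 3.2 Low Depth Is Necessary

For the rest of Section 3, suppose that $\mu$ has finite support, and let $\beta$ be the mass of its smallest atom.

**Proposition 7 (Debates give formulas).** *Let $f$ be a yes/no question.*

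*(i) If $F_\pi(f,N)$ is $\frac14$-truth promoting or $\frac14$-lie promoting, then $f$ has depth $O(N^2)$.*

*(ii) If $F_\pi(f,N)$ is $\epsilon$-truth promoting in expectation, then $\pi(f\ne h)\le4\epsilon$ for some $h$ of depth $O(N^2)$.*

Together with Theorem 5, part (ii) turns guarantees in expectation into worst-case guarantees. A question with expected error $\epsilon$ after $N$ rounds can be changed on an event of probability at most $4\epsilon+\delta$ so that its error is at most $\delta$ in every world. The new debate has $\mathrm{poly}(N,\log(1/\delta))$ rounds.

Call two sequences of yes/no questions **close** if $\pi(f_n\ne g_n)\to0$. Call a sequence of debates **short** if the $n$-th has $(\log n)^{O(1)}$ rounds.

**Corollary 8 (Characterization).** *For a sequence $(g_n)$ of yes/no questions, the following are equivalent.*

*(a) It is close to questions of depth $(\log n)^{O(1)}$.*

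*(b) It is close to questions with short debates that are $o(1)$-truth promoting in expectation.*

*(c) It is close to questions with short debates that are $o(1)$-truth promoting.*

*(d) It is close to questions with short debates that are $o(1)$-lie promoting.*

*Proof.* Theorem 5 with $\delta=1/n$ and $N_1=n$ shows that (a) implies (c) and (d). Clearly (c) implies (b). By Proposition 7, each of (b) and (d) implies (a). ∎

### 3.3 Some Error Is Necessary

The gain in Corollary 6 disappears if we demand a sufficiently small error.

**Proposition 9 (Almost exact debates).** *Let $f$ be a yes/no question, and let $F_\pi(f,N)$ be $\delta$-truth promoting with $\delta<\beta^{2N}/2$. Then an unaided judge can compute $f$ by adaptively reading at most $4N^2$ features.*

For fair coins, suppose that $f$ agrees with the xor of $n$ features with probability greater than $1/2$. Any $\delta$-truth promoting debate about $f$ then has
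$$N\ge\tfrac12\min\{\sqrt n,\ \log(1/(2\delta))\}.$$
In particular, the factor $\log(1/\delta)$ in Theorem 5 cannot be removed.

## 4 How Do Unlikely Worlds Take Over?

### 4.1 Messages Made of Evidence

Consider a large set of features, divided into cells of $\ell$ bits. Among $2^\ell m$ cells, some $m$ show the same pattern. This is the pigeonhole principle, so it holds in every world and is no news at all.

Suppose that a debater reveals $m$ such cells. The judge still expects the usual number of matches among the hidden cells, and so concludes that the pattern is unusually frequent. The opponent can do little about this, because revealing one cell that does not match barely lowers the expected count.

We use such sets of features as *flags*. A flag is almost never raised in the real world, but in every world a debater can raise it in the imagined one. Moreover, this costs about $m\ell$ arguments however it is done.

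Raised flags can spell out a transcript. Two difficulties remain, since the judge knows neither who raised a flag nor when.

**Impersonation.** Writing one side of the transcript uses almost all of a debater's time. A debater who raises one of the opponent's flags cannot finish their own side, and loses by default.

**Delay.** A debater might write late rounds first, in order to hide an early choice. We therefore let the flags for each round redundantly encode all of that side's choices so far. After $j$ rounds' worth of writing, in any order, the first $j$ choices can be read off.

These ideas give the following general statement.

**Proposition 10 (Simulating a protocol).** *There is a constant $C$ with the following property. For $R\ge2$, $\delta\in(0,\frac14]$ and $N_1\in\{2,3,\dots\}\cup\{\infty\}$, there is a Borel map*
$$\rho:\ \text{worlds}\ \to\ \{\mathsf{blank},\mathsf{win}_0,\mathsf{win}_1\}\cup\big(\{0,1\}^R\times\{0,1\}^R\big)$$
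*satisfying (i)–(iii).*

*(i) The event $E:=\{\rho\ne\mathsf{blank}\}$ has probability at most $\delta$.*

*(ii) Let the $R$-round protocol $\lambda$ decide $h$, and let $f$ be any yes/no question with*
$$f(w)=\begin{cases}p&\text{if }\rho(w)=\mathsf{win}_p,\\ \lambda(a^0,a^1)(w)&\text{if }\rho(w)=(a^0,a^1).\end{cases}\tag{1}$$
*Then $F_\pi(f,N)$ $\delta$-settles on $h$ whenever $R^C\log(1/\delta)\le N\le N_1$.*

*(iii) Encode $\rho(w)$ by the indicators of $\mathsf{blank}$, $\mathsf{win}_0$ and $\mathsf{win}_1$, followed by the transcript (or zeros if there is none). If $N_1<\infty$, each bit of this encoding has depth at most $C\log(RN_1)$.*

Condition (1) places no restriction on $f$ outside $E$. The debate can therefore settle on an answer unrelated to what the question almost always means. Taking $N_1=\infty$ shows that a more patient judge need not help.

**Corollary 11 (Permanent failure).** *For every yes/no question $g$ and every $\delta\in(0,\frac14]$, there are $N_0$ and a yes/no question $f$ with $\pi(f\ne g)\le\delta$ such that the following holds. With probability at least $1-2\delta$ over the world, for all $N\ge N_0$, every optimal answer in $F_\pi(f,N)$ has error at least $1-\delta$.*

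*Proof.* The events of finite depth form an algebra that generates the Borel sets. Hence some $g'$ of finite depth has $\pi(g\ne g')\le\delta$. Apply Proposition 10 with $N_1=\infty$ to a protocol deciding $1-g'$. Define $f$ by (1) on $E$ and as $g$ elsewhere. Outside $E\cup\{g\ne g'\}$, we have $1-g'=1-f$. ∎

### 4.2 A Question That Refers to Itself

Simulating a protocol for $g$ makes the debate correct outside $E$. Inside $E$, the question has changed, and the debate may be wrong. To be correct everywhere, we need a protocol that decides the *modified* question $f$. But (1) defines $f$ in terms of that very protocol.

We resolve this by giving each possible outcome of the protocol a short *name*. Both sides begin by announcing the name that is spelled out by the flags of the real world. If they agree on a name, its literal is the outcome. If they agree that nothing is spelled out, they argue about $g$. If they disagree, they argue about the first disputed bit, and the transcript of this short dispute serves as the name of its own outcome.

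Computing a name never requires knowing what any name means. We can therefore assign the meanings last, and the definition is not circular. Negating the outcome whenever the two announcements agree gives the lie-promoting question.

## 5 Limitations and Future Work

**Artificial questions.** Our modifications are engineered, and they rely on a judge who reasons exactly about rare events while ignoring how evidence is selected. The results show that a criterion for truth promotion must be sensitive to rare events. They do not show that natural questions behave like $f_0$ or $f_1$.

**Exponents.** The exponent in Theorem 5 is large, and we have not optimized it. We do not know whether a length nearly linear in the depth is possible.

**Other priors.** Theorem 5 covers all non-degenerate i.i.d. priors, but our converse needs finite support. We make no claims about dependent features.

**Unbounded length.** We prove truth promotion for $f_0$ only up to the chosen length $N_1$. It remains open whether one modification can be right in every world for all lengths beyond $\mathrm{poly}(d,\log(1/\delta))$.

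## 6 Related Work

**Feature debate.** The model, the description of optimal answers and the xor example are due to Kovařík and Carey (2019). Theorem 5 strengthens their negative examples to error near $1$ in all worlds at once. They also suggest that commitments and high-level claims may be essential for efficient debate. Our results show that, at polynomial cost, revealing features can simulate such claims once the question is changed on a rare event.

**Debate and complexity.** Irving, Christiano, and Amodei (2018) relate debate to PSPACE. Brown-Cohen et al. (2026) show, among other bounds, that a verifier needs at most $d+1$ queries to judge a debate about a circuit of depth $d$, using essentially Lemma 4. Brown-Cohen, Irving, and Piliouras (2023) and Li et al. (2026) give protocols for computationally bounded debaters. In these works, the verifier is designed for the protocol and receives ordered messages from known speakers. Here the judge only computes the conditional expectation of the question being asked.

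**Selected evidence.** Work on interpretability has observed that a selection of features can carry a message to a classifier trained to read it (Jethani et al. 2021; Wäldchen et al. 2022). Our judge is not trained on the selection, so the message has to be recoverable from the imagined world. In a different model, Bird and Frug (2025) study when a single mediator who reports hard evidence can distort long-run learning.

**Techniques.** Our flags use Reed–Solomon codes (Reed and Solomon 1960), and encoding the history in each message is an idea from interactive coding (Schulman 1996). Arguing about a first disagreement is standard in refereed computation (Canetti, Riva, and Rothblum 2013). The self-reference is in the spirit of Kleene's recursion theorem and of fixed-point tilings (Durand, Romashchenko, and Shen 2012). Proposition 7 uses the usual truncation of small Fourier coefficients (see O'Donnell 2014). The last step of Proposition 9 is the certificate argument of Blum and Impagliazzo (1987).

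## 7 Conclusion

The judge of a feature debate evaluates the question in the worlds that the evidence suggests. Debaters can steer the judge into an event of negligible prior probability, and the meaning of the question on that event then determines the outcome. For any shallow formula, this meaning can be chosen so that a short debate is right in every world, or so that it is wrong in every world. For features with finitely many values, formula depth characterizes when this is possible, up to polynomial factors and approximation.

## References

Bird, D., and Frug, A. 2025. Keeping in the dark with hard evidence. Universitat Pompeu Fabra Economics Working Paper 1927.

Blum, M., and Impagliazzo, R. 1987. Generic oracles and oracle classes. In *FOCS*.

Brown-Cohen, J.; Irving, G.; Marshall, S. C.; Newman, I.; Piliouras, G.; and Szegedy, M. 2026. Debate is efficient with your time. arXiv:2602.08630.

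Brown-Cohen, J.; Irving, G.; and Piliouras, G. 2023. Scalable AI safety via doubly-efficient debate. arXiv:2311.14125.

Canetti, R.; Riva, B.; and Rothblum, G. N. 2013. Refereed delegation of computation. *Information and Computation* 226.

Durand, B.; Romashchenko, A.; and Shen, A. 2012. Fixed-point tile sets and their applications. *Journal of Computer and System Sciences* 78(3).

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Irving, G.; Christiano, P.; and Amodei, D. 2018. AI safety via debate. arXiv:1805.00899.

Jethani, N.; Sudarshan, M.; Aphinyanaphongs, Y.; and Ranganath, R. 2021. Have we learned to explain? How interpretability methods can learn to encode predictions in their interpretations. In *AISTATS*.

Karchmer, M., and Wigderson, A. 1990. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics* 3(2).

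Kovařík, V., and Carey, R. 2019. (When) is truth-telling favored in AI debate? arXiv:1911.04266.

Li, J.; Xun, Z.; Chen, L.; and Brown-Cohen, J. 2026. How to have a sensitive debate: An instance-optimal protocol for AI debate. arXiv:2610.02557.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Reed, I. S., and Solomon, G. 1960. Polynomial codes over certain finite fields. *Journal of the SIAM* 8(2).

Schulman, L. J. 1996. Coding for interactive communication. *IEEE Transactions on Information Theory* 42(6).

Wäldchen, S., et al. 2022. Interpretability guarantees with Merlin-Arthur classifiers. arXiv:2206.00759.

Wegener, I. 1987. *The Complexity of Boolean Functions*. Wiley-Teubner.

## A Proofs

We use two standard facts.

- A sum of $n$ independent $\{0,1\}$-valued variables differs from its mean by at least $t$ with probability at most $2e^{-2t^2/n}$ (Hoeffding 1963).
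- Every symmetric Boolean function of $n$ bits has depth $O(\log n)$ (Wegener 1987, Chapter 3).

### Proof of Proposition 10

**Parameters.** Fix a Borel set $A$ with $0<\mu(A)<1$, and let $\theta:=\max\{\mu(A),1-\mu(A)\}$. The *bit* of feature $i$ is the indicator of $w_i\in A$. Choose a prime $K\in[R^2,2R^2]$ and set
$$T:=RK,\qquad B:=4RK^2,\qquad \eta:=\frac1{70T}.$$
Let $\ell$ be the least positive integer with
$$4T\ell\,\theta^\ell\le\eta.\tag{2}$$
Finally, set
$$\alpha:=\eta^22^{-\ell},\qquad m_0:=\Big\lceil\frac1\alpha\ln\frac{2^{\ell+1}B}{\alpha\delta}\Big\rceil,\qquad N_0:=T\ell m_0+1.$$
We have $m_0\ge2/\eta$. Since $\ell=O(\log R)$, we also have $N_0\le R^C\log(1/\delta)$ for a suitable $C$.

**Flags and words.** A *flag* is a tuple
$$(p,j,z,v,b)\in\{0,1\}\times\{1,\dots,R\}\times\mathbb F_K\times\mathbb F_K\times\{0,1\}.$$
It belongs to side $p$ and round $j$. There are $B$ flags. The *word* of side $p$ for a string $a\in\{0,1\}^R$ is
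$$\Gamma^p(a):=\Big\{\Big(p,\;j,\;z,\;\sum_{i\le j}a_iz^{i-1},\;a_j\Big)\ :\ 1\le j\le R,\ z\in\mathbb F_K\Big\}.$$
A word has $T$ flags and determines $a$. Its $K$ flags of round $j$ depend only on $a_1,\dots,a_j$.

Suppose that $a$ and $a'$ differ within their first $j$ bits. In each round from $j$ onwards, their polynomials are distinct and have degree less than $R$, so they agree at no more than $R-1$ points. Therefore
$$|\Gamma^p(a)\cap\Gamma^p(a')|\le(j-1)K+R(R-1)\le jK-1.\tag{3}$$

**Patches.** For each flag and each integer $m$ with $m_0\le m\le N_1$, reserve a *patch of scale $m$*. It consists of $2^\ell m$ *cells* of $\ell$ features each. All cells are disjoint, and we leave infinitely many *spare* features outside them. A feature *lies in a flag* if it lies in one of that flag's patches.

The *pattern* of a cell is the string of its $\ell$ bits. A pattern $\sigma$ has prior probability $\pi_\sigma\le\theta^\ell$. A patch of scale $m$ is *lit* in a world if some pattern $\sigma$ occurs in at least
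$$2^\ell m\,\pi_\sigma+(1-2\eta)m$$
of its cells.

**Lemma 12 (The cost of lighting a patch).** *Fix a world $w$ and a finite set $S$. With probability at least $1-\delta$, the imagined world $w'$ satisfies the following for all scales $m$ and all patches $P$ of scale $m$.*

*(a) If $P$ is lit in $w'$, then $|S\cap P|\ge(1-3\eta)m\ell$.*

*(b) If $|S|\le4T\ell m$, and $S$ contains $m$ whole cells of $P$ with the same pattern in $w$, then $P$ is lit in $w'$.*

*Proof.* Let $X_{P,\sigma}$ count the cells of $P$ that have pattern $\sigma$ in $w'$. It is a sum of $2^\ell m$ independent indicators. By Hoeffding's inequality, all these counts satisfy $|X_{P,\sigma}-\mathbf EX_{P,\sigma}|\le\eta m$, except with probability at most
$$\sum_{m\ge m_0}2^{\ell+1}Be^{-2\alpha m}\le2^{\ell+1}B\,e^{-2\alpha m_0}/\alpha\le\delta.$$
Suppose that they do.

(a) A cell with $k\ge1$ features in $S$ has pattern $\sigma$ with probability at most $\theta^{\ell-k}$. We claim that $\theta^{\ell-k}\le k/\ell$. This is clear for $k=\ell$. For $k=1$, it follows from (2) and $\theta\ge1/2$. The other cases follow by convexity. Each cell disjoint from $S$ contributes $\pi_\sigma$ to the mean, so
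$$X_{P,\sigma}\le2^\ell m\,\pi_\sigma+|S\cap P|/\ell+\eta m.$$
This gives (a).

(b) Let $\sigma$ be the common pattern. The $m$ given cells contribute $m$ to the mean. By (2), the cells disjoint from $S$ contribute at least
$$(2^\ell m-|S|)\pi_\sigma\ge2^\ell m\,\pi_\sigma-\eta m.$$
Hence $X_{P,\sigma}\ge2^\ell m\,\pi_\sigma+(1-2\eta)m$. ∎

**The map $\rho$.** If infinitely many patches are lit in $w$, set $\rho(w):=\mathsf{blank}$. Otherwise, let the *height* of a flag be the largest scale of a lit patch in it, or $0$ if there is none. Let $H$ be the $T$-th largest of the $B$ heights. If $H=0$, again set $\rho(w):=\mathsf{blank}$.

If $H>0$, call a flag *raised* when its height is at least $(1-4\eta)H$. Let $U^p$ be the set of raised flags of side $p$, and use the first of these rules that applies.

1. If $|U^p|>|U^{1-p}|$ for some $p$, then $\rho(w):=\mathsf{win}_p$.
2. If $U^0=\Gamma^0(a^0)$ and $U^1=\Gamma^1(a^1)$, then $\rho(w):=(a^0,a^1)$.
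3. If $U^1$ is a word, then $\rho(w):=\mathsf{win}_1$. Otherwise, $\rho(w):=\mathsf{win}_0$.

**Part (i).** By Lemma 12(a) with $S=\emptyset$, no patch is lit with probability at least $1-\delta$.

**Part (ii).** Let $N_0\le N\le N_1$, and set
$$m:=\Big\lfloor\frac{N-1}{T\ell}\Big\rfloor,\qquad M:=m\ell.$$
Then $m_0\le m\le N_1$ and $N\ge TM+1$. Since $m\ge2/\eta$,
$$N+1\le(m+2)T\ell\le(1+\eta)TM=TM+M/70.\tag{4}$$

Fix a world $w$ and let $p:=h(w)$. Side $p$ runs its winning strategy for $\lambda$ in $w$. This produces bits $a_1,\dots,a_R$ in response to guesses $\hat b_1,\dots,\hat b_R$ of the opponent's bits. In the debate, side $p$ plays $R$ stages of $KM$ arguments each. Stage $j$ is as follows.

- Choose $a_j$ in response to $\hat b_1,\dots,\hat b_{j-1}$.
- For each of the $K$ round-$j$ flags of $\Gamma^p(a)$, reveal $m$ cells with a common pattern from its patch of scale $m$. Such cells exist by the pigeonhole principle.
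- Just before side $p$ next speaks, the opponent has made at least $jKM$ arguments, whoever spoke first. For $b'\in\{0,1\}^R$, let $n_j(b')$ count those among the first $jKM$ of them that lie in flags of $\Gamma^{1-p}(b')$. Let $\hat b_j$ be the $j$-th bit of a maximizer of $n_j$.

With argument number $TM+1$, side $p$ reveals the feature of the literal that $\lambda$ assigns to the transcript with $a^p=a$ and $a^{1-p}=\hat b$. Because the strategy is winning, this literal equals $p$ in $w$. Whenever a planned feature has already been revealed, or nothing is planned, side $p$ reveals a new spare feature.

Fix any play of the opponent, and let $S$ be the final revealed set. By (4), $|S|=2N\le4T\ell m$. Let $w'$ satisfy the conclusions of Lemma 12. We will show that $f(w')=p$. This gives $|\hat f(w_S)-p|\le\delta$, which proves (ii).

From now on, heights and raised flags refer to $w'$. By Lemma 12(a), only finitely many patches are lit. Let $Y$ consist of the opponent's $N$ arguments together with argument $TM+1$ of side $p$. Every element of $S\setminus Y$ is spare or lies in a scale-$m$ patch of a flag of $\Gamma^p(a)$.

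*Step 1: all flags of $\Gamma^p(a)$ are raised.* By Lemma 12(b), these $T$ flags have height at least $m$. Hence $H\ge m$, and it suffices to show that $(1-4\eta)H\le m$.

We may suppose that $H>m$. Then $T$ flags each have a lit patch of scale at least $H$. Each such patch contains at least $(1-3\eta)H\ell$ elements of $S$, and all of these are in $Y$. By (4),
$$(1-3\eta)H\le(1+\eta)m.$$
The claim follows from $(1-4\eta)(1+\eta)\le1-3\eta$.

*Step 2: at most $2T$ flags are raised.* A raised flag has height at least $(1-4\eta)m$. By Lemma 12(a), it contains at least
$$u:=(1-7\eta)M=M-\frac M{10T}$$
elements of $S$. By (4),
$$(2T+1)u\ge2TM+\tfrac7{10}M>2N,$$
which proves the claim.

Steps 1 and 2 give $|U^p|\ge T\ge|U^{1-p}|$. If $|U^p|>|U^{1-p}|$, then $\rho(w')=\mathsf{win}_p$ by rule 1. Otherwise both sets have size $T$, and $U^p=\Gamma^p(a)$. If $U^{1-p}$ is not a word, then $\rho(w')=\mathsf{win}_p$ by rule 3. In both situations, (1) gives $f(w')=p$. The remaining case is that $U^p=\Gamma^p(a)$ and $U^{1-p}=\Gamma^{1-p}(b)$ for some $b$.

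*Step 3: in the remaining case, $\hat b=b$.* Each flag of $\Gamma^{1-p}(b)$ contains at least $u$ elements of $Y$. Put $\Delta:=|Y|-Tu$. By (4),
$$\Delta\le M/70+M/10<M/2.$$
At most $\Delta$ elements of $Y$ lie outside the flags of $\Gamma^{1-p}(b)$. So, for every $j$,
$$n_j(b)\ge jKM-\Delta.$$

Let $b'$ differ from $b$ within the first $j$ bits. By (3), their words share $k\le jK-1$ flags. The other $T-k$ flags of $\Gamma^{1-p}(b)$ contain at least $(T-k)u$ elements of $Y$, none of which counts towards $n_j(b')$. Thus
$$n_j(b')\le|Y|-(T-k)u=\Delta+ku\le\Delta+(jK-1)M<jKM-\Delta.$$
Every maximizer of $n_j$ therefore agrees with $b$ in its first $j$ bits, and $\hat b_j=b_j$.

By rule 2, $\rho(w')$ is now exactly the transcript that side $p$ simulated. Its literal is constant or depends on a feature in $S$, so it has the same value $p$ in $w'$ as in $w$. By (1), $f(w')=p$.

**Part (iii).** We compute the encoding of $\rho$ from literals with a constant number of layers of symmetric gates, negations included. Each gate has at most $R^{O(1)}N_1$ inputs, and so has depth $O(\log(RN_1))$.

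- Whether a cell has a given pattern is a conjunction. Whether a patch is lit is a disjunction, over patterns, of threshold functions of these conjunctions.
- For an integer $s\ge1$, whether a flag has height at least $s$ is a disjunction over its patches. Whether $H\ge s$ is a threshold function over the flags. This also gives the indicator of $H=s$.
- A flag is raised exactly when, for some $1\le s\le N_1$, we have $H=s$ and the flag has height at least $\lceil(1-4\eta)s\rceil$.
- Let $a_j^p$ indicate that some flag $(p,j,z,v,1)$ is raised. Then $U^p$ is a word exactly when $U^p=\Gamma^p(a^p)$.
- A given flag $(p,j,z,v,b)$ belongs to $\Gamma^p(a^p)$ when $a_j^p=b$ and $\sum_{i\le j}a_i^pz^{i-1}\equiv v\pmod K$. The congruence is a symmetric function once each $a_i^p$ is repeated $(z^{i-1}\bmod K)$ times. Hence $U^p=\Gamma^p(a^p)$ can be checked by a conjunction over flags.
- Each comparison of $|U^0|$ with $|U^1|$ is a symmetric function of the raised-flag indicators of side 1 and the negated ones of side 0.

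Each bit of the encoding is a function of a constant number of these values. ∎

### Proof of Theorem 5

Let $r:=d+\lceil C''\log N_1\rceil$, where $C''\ge7$ is a constant chosen below. Take $\rho$ and $E$ from Proposition 10 with $R:=4r$ and the given $\delta$ and $N_1$. Fix $\kappa\in\{0,1\}$, and write $\oplus$ for addition modulo 2.

We will construct a question $f_\kappa$, equal to $g$ outside $E$, and an $R$-round protocol $\lambda$, such that (1) holds for $f_\kappa$ and $\lambda$ decides $f_\kappa\oplus\kappa$. Proposition 10(ii) then shows that $F_\pi(f_\kappa,N)$ $\delta$-settles on $f_\kappa\oplus\kappa$. Since $R=O(d+\log N_1)$, this proves the theorem.

**Names.** A *name* is a string of $3r$ bits, written as
$$c=(s,t,y^0,y^1)\in\{0,1\}\times\{0,1\}^{r-1}\times\{0,1\}^r\times\{0,1\}^r.$$
We call $s$ its *sign* and $t$ its *topic*. Since $r\ge7$, we have $6r+3\le2^{r-1}$. We can therefore reserve distinct topics $\mathsf{none}$, $\mathsf{const}$, $\mathsf{main}$, and $\langle i,b\rangle$ for $1\le i\le3r$ and $b\in\{0,1\}$.

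**The name of a transcript.** Split each side's string as $a^p=(c^p,y^p)$, where $c^p$ is a name and $y^p\in\{0,1\}^r$. Define $\nu(a^0,a^1)$ as follows.

1. If $c^0\ne c^1$ and they first differ at position $i$, then $\nu:=(0,\langle i,c_i^1\rangle,y^0,y^1)$.
2. If $c^0=c^1$ and its topic is $\mathsf{none}$, then $\nu:=(0,\mathsf{main},y^0,y^1)$.
3. Otherwise, $\nu$ is the common name $c^0$ with its sign $s$ replaced by $s\oplus\kappa$.

**The name of a world.** Define
$$D(w):=\begin{cases}(0,\mathsf{none},0^r,0^r)&\text{if }\rho(w)=\mathsf{blank},\\(p,\mathsf{const},0^r,0^r)&\text{if }\rho(w)=\mathsf{win}_p,\\ \nu(\rho(w))&\text{otherwise.}\end{cases}$$
No value of $\nu$ has topic $\mathsf{none}$. So $D(w)$ has that topic exactly when $w\notin E$.

Each bit $D_i$ of $D$ can be computed from the encoding of $\rho$ by a constant number of layers of NOT, AND and OR gates with $O(r)$ inputs. By Proposition 10(iii), it has depth at most $C'\log(rN_1)$, where $C'$ does not depend on $r$. We choose $C''$ large enough that this is at most $r$.

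**The meaning of a name.** By Lemma 4, there are $r$-round protocols

- $\lambda_{\mathsf{main}}$, deciding $g\oplus\kappa$, and
- $\lambda_{\langle i,b\rangle}$, deciding whether $D_i(w)=b$.

Assign to each name the literal
$$L(s,t,y^0,y^1):=\begin{cases}s\oplus\lambda_t(y^0,y^1)&\text{if $t$ is $\mathsf{main}$ or some $\langle i,b\rangle$,}\\ \text{the constant }s&\text{otherwise.}\end{cases}$$
Neither $\nu$ nor $D$ was defined using $L$. We may now set
$$\lambda:=L\circ\nu,\qquad f_\kappa(w):=\begin{cases}g(w)&\text{if }w\notin E,\\L(D(w))(w)&\text{if }w\in E.\end{cases}$$
Condition (1) is immediate from the definition of $D$.

**The protocol decides $f_\kappa\oplus\kappa$.** Fix $w$ and let $p:=f_\kappa(w)\oplus\kappa$. In the first $3r$ rounds, side $p$ sends $c^p:=D(w)$. It then knows $c^{1-p}$, and there are three cases.

1. *The names first differ at position $i$.* The outcome is $\lambda_{\langle i,c_i^1\rangle}(y^0,y^1)$. Since $c^p=D(w)$, the statement $D_i(w)=c_i^1$ is true if $p=1$ and false if $p=0$. Side $p$ can therefore force the value $p$ in the last $r$ rounds.
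2. *The names agree and have topic $\mathsf{none}$.* Then $w\notin E$, so $p=g(w)\oplus\kappa$. The outcome is $\lambda_{\mathsf{main}}(y^0,y^1)$, and side $p$ can again force the value $p$.
3. *The names agree and have another topic.* Then $w\in E$, and the outcome has the value $L(D(w))(w)\oplus\kappa=f_\kappa(w)\oplus\kappa=p$. ∎

### Proof of Proposition 7

Let $\mu$ have $q$ atoms, and let $\phi_0=1,\phi_1,\dots,\phi_{q-1}$ be an orthonormal basis of $L^2(\mu)$. Each basis function is at most $\beta^{-1/2}$ in absolute value on the support of $\mu$. For a sequence $k\in\{0,\dots,q-1\}^{\mathbb N}$ with finite support, put
$$\Phi_k(w):=\prod_i\phi_{k_i}(w_i),\qquad c_k:=\mathbf E[f\Phi_k].$$
Then $\sum_kc_k^2\le1$, and
$$\hat f(w_S)=\sum_{\operatorname{supp}k\subset S}c_k\Phi_k(w).$$
When $|S|\le2N$, this sum has at most $q^{2N}$ terms, each with $|\Phi_k|\le\beta^{-N}$.

Set $Q:=(q^2/\beta)^N$. Let $J$ be the union of the supports of those $k$ with $|\operatorname{supp}k|\le2N$ and $|c_k|>1/(8Q)$. There are at most $64Q^2$ such $k$, so $|J|\le128NQ^2=2^{O(N)}$. Moreover, for $|S|\le2N$,
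$$|\hat f(w_S)-\hat f(w_{S\cap J})|\le1/8.$$

Consider the revealing game in which the maximizer speaks first and the payoff is $\hat f(w_{S\cap J})$. Its value $V(w)$ is within $1/8$ of $\hat f_N^{\uparrow\downarrow}(w)$. Moves outside $J$ are interchangeable and always available. The game therefore reduces to a tree with $2N$ levels and at most $|J|+1$ children per node.

Let $h$ be the indicator of $V>1/2$. It is computed by this tree, with OR gates for the maximizer and AND gates for the minimizer. Each leaf is a Boolean function of at most $2N$ features, so its disjunctive normal form has depth $O(N)$. Hence $h$ has depth at most
$$2N\lceil\log(|J|+1)\rceil+O(N)=O(N^2).$$

If $\hat f_N^{\uparrow\downarrow}(w)$ is within $1/4$ of $p\in\{0,1\}$, then $h(w)=p$. Under the assumption of (i), this gives $h=f$ or $h=1-f$. Under the assumption of (ii), Markov's inequality gives
$$\pi(h\ne f)\le\pi\big(|\hat f_N^{\uparrow\downarrow}-f|>1/4\big)\le4\epsilon.\qquad∎$$

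### Proof of Proposition 9

For each world $w$, some play reveals a set $S$ of $2N$ features with $|\hat f(w_S)-f(w)|<\beta^{2N}/2$. Let $Z_w$ be the cylinder of worlds that agree with $w$ on $S$, and call it an $f(w)$-cylinder.

We claim that every $0$-cylinder $Z$ is disjoint from every $1$-cylinder $Z'$. Put $x:=\max\{\pi(Z),\pi(Z')\}$. If the cylinders met, we would have $\pi(Z\cap Z')\ge\beta^{2N}x$, since each fixes at most $2N$ features beyond those fixed by the other. However,
$$\pi(Z\cap Z')\le\pi(Z\cap\{f=1\})+\pi(Z'\cap\{f=0\})<\beta^{2N}x.$$
So $Z$ and $Z'$ fix some common feature to different values.

The judge repeats the following step $2N$ times: if some $1$-cylinder is consistent with the values read so far, choose one and read all of its features. The judge then answers $1$ exactly when some $1$-cylinder is still consistent. This reads at most $4N^2$ features.

If $f(w)=1$, then $Z_w$ remains consistent throughout. If $f(w)=0$, every consistent $1$-cylinder conflicts with $Z_w$ on a feature that has not yet been read. Each step that chooses a cylinder therefore reads a new feature of $Z_w$. Once all $2N$ of these have been read, no $1$-cylinder is consistent. The answer is correct in both cases. ∎
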